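# How Many Dummies Does a Scrambler Need? A Phase Transition for Private Communications under Independent Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ volunteers each send an encrypted record to one of $T$ computing nodes, and that the destination is sensitive. Ladjel, Anciaux, Bellet and Scerri make such traffic differentially private by losing each record independently with probability $\sigma$ and letting a trusted relay add dummy messages. We determine how many dummies this level of utility requires when a message carries at most one record. Fix $\epsilon>0$ and $0<\sigma<1$, let $N=\min\{n,\lfloor\ln(1/\delta)/\epsilon\rfloor\}$ tend to infinity, and assume $T\ge\sqrt{N\ln N}$. Under $(\epsilon,\delta)$-differential privacy, the optimal expected number of dummies per target is $cN+\Theta(\sqrt N)$ if $\sigma<e^{-\epsilon}$, $\Theta(\sqrt{N/\ln N})$ if $\sigma=e^{-\epsilon}$, and $\kappa+o(1)$ if $\sigma>e^{-\epsilon}$. The constants $c$ and $\kappa$ are explicit. The lower bounds hold for any arrangement of relays, and the upper bounds use one relay that reads the destinations and does the sampling. Below the threshold, data-independent dummies cannot reach the constant $c$. Under pure differential privacy, the same constant suffices for a query with $o(n/\ln n)$ grouping sets.

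## I. Introduction

Health studies and urban sensing campaigns can be run on the participants' own devices, with each computing node in charge of one range of values. Encryption hides the records in transit. It does not hide which node a record goes to, and this may be enough to disclose its value.

Ladjel et al. [1] protect these communication patterns with differential privacy (DP). They use *sampling*, which gives up each record independently with probability $\sigma$, and *flooding*, which adds dummy messages. Relays called *scramblers* let $n$ sources share the same dummies. Their analysis gives sufficient conditions for privacy and leaves open how much traffic a better scrambler could save.

Later work offers two partial answers. Without sampling, the cost of hiding one count is known to be $\Theta(\ln(1/\delta)/\epsilon)$ dummies [2], [3]. With heavy enough sampling, a constant number per target gives pure DP [4], [5]. To our knowledge, the optimal cost at a given sampling rate was not known. The schemes in [2]–[4] also draw the number of dummies independently of the data, which turns out to be a real restriction.

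We first prove lower bounds for every algorithm that delivers, in distribution, at least as many records to each target as independent sampling does. Group privacy applied to one target gives the leading term for $\sigma<e^{-\epsilon}$. The remaining bounds come from an inequality that links the targets: when one target receives few messages, the traffic can say little about where the other records are going.

We then give scramblers that match these bounds when there are enough targets. In particular, under pure DP and for large $n$, the optimal total number of messages is

$$\Theta(nT),\qquad \Theta\big(n+T\sqrt{n/\ln n}\big),\qquad \Theta(n+T)$$

when $\sigma$ is below, at and above $e^{-\epsilon}$, respectively. These three estimates hold for all $T\ge2$. The first says that a constant fraction of a broadcast is unavoidable. With its exact constant, it also shows that the pure-DP formula of [1, Thm. 3] fails in part of its stated range.

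Finally, we consider queries in which each record goes to $G$ targets determined by that record alone. In [1], the privacy budget is divided among the $G$ messages. Below the threshold, and for $G\ln n=o(N)$, we show that the division can be avoided at a lower-order cost.

Section II sets up the model and states the main theorem. Section III treats the lower bounds, Sections IV and V the algorithms, and Section VI queries with several clusters. Section VII compares the bounds with existing schemes, and Sections VIII and IX discuss related work and open questions. The appendices contain the full proofs.

## II. Problem Definition

### A. Motivating Example

**Example 1.** Patients compute an average by age range, with one target node for each of $T=20$ ranges. The analyst accepts a uniformly random 80% sample ($\sigma=0.2$), and the patients ask for pure DP with $\epsilon=1$. We will see that in the worst case this takes more than $2.7$ dummies per patient for large $n$, however the relays are arranged. With $\sigma=0.5$, about 17 dummies in total suffice in expectation, for any number of patients.

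### B. Execution and Adversary Models

We consider one cluster in the sense of [1]. An *input* assigns each of $n$ sources to one of $T\ge2$ targets, and $x_t$ is the number of sources assigned to $t$. Two inputs are *neighbors* if they differ in one source.

An algorithm causes target $t$ to receive $Y_t$ messages. Of these, $Z_t\le x_t$ carry distinct records addressed to $t$, and the others are dummies. A message carries at most one record, so relays do not aggregate.

The adversary sees at least $Y=(Y_1,\dots,Y_T)$. The algorithm is *$(\epsilon,\delta)$-DP* if $P[Y\in E]\le e^\epsilon P'[Y\in E]+\delta$ for all events $E$, where $P$ and $P'$ refer to any two neighboring inputs. Our lower bounds assume nothing else about the network.

In our algorithms, every source sends its message to one scrambler, which is trusted as in [1]. The scrambler reads the destinations, tosses the sampling coins itself, and serves the targets in a fixed order. The adversary therefore learns only $Y$.

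### C. Performance Metrics

Fix $\epsilon>0$ and $\sigma\in(0,1)$, and put
$$p=1-\sigma,\qquad \lambda=\sigma e^\epsilon.$$
Let $B_m$ denote a $\mathrm{Binomial}(m,p)$ variable and let $F_k(m)=P[B_m\le k]$.

**Definition 1 (Utility).** An algorithm is *$(\sigma,\eta)$-faithful* if $P[Z_t\le k]\le F_k(x_t)+\eta$ for every input, target $t$ and integer $k$.

The algorithms of [1] and [4] are $(\sigma,0)$-faithful. Allowing $\eta>0$ also covers algorithms that clip a target's sample with probability at most $\eta$. Since $Y_t\ge Z_t$, faithfulness implies
$$P[Y_t\le k]\le F_k(x_t)+\eta. \tag{1}$$

**Definition 2 (Efficiency).** The *cost* of an algorithm is the maximum over inputs of $\frac1T\sum_t\mathbb E[Y_t-Z_t]$. We write $D$ for the infimum of the cost over all $(\epsilon,\delta)$-DP, $(\sigma,\eta)$-faithful algorithms.

The parameters $n$ and $\delta,\eta\in[0,1)$ enter our bounds through
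$$\zeta=\max\{\delta,\eta\},\qquad N=\min\{n,\lfloor \ln(1/\zeta)/\epsilon\rfloor\},$$
with $N=n$ if $\zeta=0$. Note that $\zeta\le e^{-\epsilon N}$. Asymptotic statements are for $N\to\infty$, and implied constants depend only on $\epsilon$ and $\sigma$.

### D. The Optimal Trade-off

Let $\mathrm{KL}(u)=u\ln\frac up+(1-u)\ln\frac{1-u}{\sigma}$. For $\lambda<1$, let $c$ be the unique solution of $\mathrm{KL}(c)=\epsilon$ in $(0,p)$. For $\lambda>1$, let
$$\kappa=\sum_{k\ge1}\ \max_{m\ge0}\ \lambda^{-m}P[B_m\ge k].$$

**Theorem 1.**

(a) *If $\sigma<e^{-\epsilon}$, then for every $T\ge2$,*
$$(1-1/T)\,cN-O(\ln N)\le D\le cN+O(\sqrt N).$$
*If also $T\ge\sqrt{N\ln N}$, then $D=cN+\Theta(\sqrt N)$.*

(b) *If $\sigma=e^{-\epsilon}$, then $D=O(\sqrt{N/\ln N})$. If also $T\ge\sqrt{N\ln N}$, then $D=\Theta(\sqrt{N/\ln N})$.*

(c) *If $\sigma>e^{-\epsilon}$, then $D\le\kappa<\infty$ for all $n,T,\delta,\eta$, and $D\to\kappa$ as $\min\{N,T\}\to\infty$.*

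The estimates of total traffic in Section I follow by taking $\zeta=0$, since between $pn$ and $n$ records are delivered on average. When $T<\sqrt{n\ln n}$, these records already account for the stated order in cases (b) and (c).

## III. Lower Bounds by Redirecting Messages

If two inputs differ in at most $j$ sources, group privacy [6] gives
$$P[Y\in E]\le e^{\epsilon j}\Big(P'[Y\in E]+\frac{\delta}{e^\epsilon-1}\Big). \tag{2}$$
Let $C_0=1+1/(e^\epsilon-1)$.

### A. One Target

**Lemma 1.** *For every input, target $t$ and $0\le j\le n-x_t$,*
$$P[Y_t\le k]\le e^{\epsilon j}\big(F_k(x_t+j)+C_0\zeta\big).$$

*Proof.* Redirect $j$ other sources to $t$, and apply (2) and then (1). ∎

This explains where the threshold lies. All $j$ redirected records are lost with probability $\sigma^j$, while privacy allows a factor $e^{\epsilon j}$. When $\lambda<1$, an empty target therefore cannot stay quiet. When $\lambda\ge1$, the lemma says nothing about empty targets.

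### B. Many Targets

We use the following random input. Choose some disjoint *blocks* of sources and assign them to distinct, uniformly random targets in $\{2,\dots,T\}$. Assign all remaining sources to target 1. Call the $T_0\ge1$ unused targets in $\{2,\dots,T\}$ *empty*, and let $\tau$ be a uniformly random empty target. The cost is at least $(T_0/T)\,\mathbb E Y_\tau$.

Single out $J$ blocks of a common size $m$, and fix a level $k$. Let $\pi$ be the fraction of these blocks whose target receives at least $k$ messages. Let $\nu$ be the same fraction among the empty targets, so that $\mathbb E\nu=P[Y_\tau\ge k]$.

**Lemma 2.** *For integers $1\le\ell\le J$, $m\ell\le j\le n$ and $K\ge0$, and reals $u\ge0$ and $v>\ell/J$,*
$$P[\pi\ge v,\ \nu\le u,\ Y_\tau\le K]\le\frac{e^{\epsilon j}\big(F_K(j)\,(u+\ell/T_0)^\ell+C_0\zeta\big)}{(v-\ell/J)^{\ell}}.$$

*Sketch of proof.* We redirect $\ell$ of the blocks to $\tau$. To produce the same traffic, the algorithm must now lose almost all of these records and also guess where they were going. The two probabilities multiply, but the factor $e^{\epsilon j}$ is paid only once. See Appendix A. ∎

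For example, at $\lambda=1$ we have $e^{\epsilon j}F_K(j)\le N^{O(K)}$ for $j\le N$. A scrambler with about $K$ dummies per target exposes the locations of about $N/K$ blocks of size $\Theta(K)$. Lemma 2 then forces $K\ln N=\Omega(N/K)$. Appendix B derives all the lower bounds of Theorem 1.

## IV. Solution above the Threshold

### A. Proposed Algorithm

This section and the next use the same scheme. For each $x$ we specify a law that stochastically dominates $B_x$. The scrambler keeps each record independently with probability $p$. For each target $t$, it then draws $Y_t\ge Z_t$ from the monotone coupling of $B_{x_t}$ with the specified law, and pads the sample to $Y_t$ messages. The $Y_t$ are independent, and the targets receive exactly an independent sample of the records.

For $\lambda>1$, write $Q_m(k)=P[B_m\ge k]$ and specify the law by its tail:
$$P[Y_t\ge k]=H_{x_t}(k),\qquad H_x(k)=\max_{i\ge0}\lambda^{-i}Q_{x+i}(k).$$
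The function $H_x$ is nonincreasing, equals 1 for $k\le0$, and is at most $\lambda^{x-k}$. It thus defines a law, and $H_x\ge Q_x$ gives the required domination.

### B. Privacy and Performance Analysis

**Theorem 2.** *For $\lambda>1$, this algorithm is $(\epsilon,0)$-DP and $(\sigma,0)$-faithful. Its cost is at most $\kappa$, and $\kappa<p/(\lambda-1)$.*

The proof is in Appendix C. This gives the upper bound in Theorem 1(c). For comparison, geometric dummies analyzed by the one-sided argument of [5] cost $p/(\lambda-1)$.

## V. Solution at and below the Threshold

### A. Proposed Algorithm

Let $0<a<\epsilon/2$ and $b=\epsilon-a$. Let $W$ be an integer variable with $P[W=i]$ proportional to $e^{-ai}$ for $i\ge0$ and to $e^{bi}$ for $i\le0$, with one normalizing constant. Choose integers $K\ge0$ and $M\ge1$ such that
$$F_K(M)\ge e^{-(\epsilon-2a)M}. \tag{3}$$
With $W'=\max\{W,-M\}$, we let $Y_t$ have the law of
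$$K+B_{(x_t+W')_+}.$$

The noise is added to the count before sampling. A low value of $W$ asks for fewer messages than a typical sample contains. The coupling makes this happen only when the sampling coins have lost enough records. The next lemma shows that such a coupling exists.

**Lemma 3.** *Under (3), $K+B_{(x+W')_+}$ stochastically dominates $B_x$ for every $x\ge0$.*

### B. Privacy Analysis

**Theorem 3.** *Under (3), the algorithm is $(\sigma,0)$-faithful and $(\epsilon,(2+2e^\epsilon)e^{-bM})$-DP. It is $(\epsilon,0)$-DP if $M\ge n$. It also has a variant that is $(\epsilon,0)$-DP and $(\sigma,e^{-bM})$-faithful. Both have cost at most $K+1/a$.*

Lemma 3 and Theorem 3 are proved in Appendix D.

### C. Performance Analysis

Take
$$M=\big\lceil\big(\epsilon(N+1)+\ln(2+2e^\epsilon)\big)/b\big\rceil=N+O(aN+1). \tag{4}$$
If $N=n$, then $M\ge n$. Otherwise $\zeta>e^{-\epsilon(N+1)}\ge(2+2e^\epsilon)e^{-bM}$. In either case, one of the two algorithms of Theorem 3 meets the requirements. It remains to choose $a$ and $K$.

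*Below the threshold.* Put $s=-\mathrm{KL}'(c)=\ln\frac{p(1-c)}{\sigma c}>0$. For $N^{-1/2}\le a=o(1)$, let
$$K=\lceil cM+3aN/s\rceil=cN+O(aN). \tag{5}$$
Taylor expansion gives $M\,\mathrm{KL}(K/M)=\epsilon M-(3+o(1))aN$. The standard bound $P[B_M=K]\ge e^{-M\,\mathrm{KL}(K/M)}/(M+1)$ then yields (3) for large $N$. With $a=N^{-1/2}$, the cost is $cN+O(\sqrt N)$.

*At the threshold.* Take $a=\frac15\sqrt{\ln N/N}$ and $K=\lceil\sqrt{N/\ln N}\rceil$. For large $N$,
$$F_K(M)\ge\Big(\frac{pM}{\sigma K}\Big)^K\sigma^M\ge N^{K/2}e^{-\epsilon M}\ge e^{-(\epsilon-2a)M}.$$
The cost is $O(\sqrt{N/\ln N})$. This completes the upper bounds of Theorem 1.

## VI. Sharing the Budget across Clusters

Now suppose that each record, by itself, determines a set of at most $G$ targets and must be sent to each of them. The Aggregate queries of [1] with $G$ grouping sets have this form. Let $x_t$ count the records addressed to $t$, and let neighbors differ in one record.

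The proof of Lemma 1 still applies to any target that some possible record addresses. By (9) in Appendix B, if $\lambda<1$, such a target needs $cN-O(\ln N)$ dummies whenever it is empty. This can be matched at all targets together.

**Theorem 4.** *Let $\sigma<e^{-\epsilon}$, $\eta=0$ and $G\ln n=o(N)$. There is an algorithm that is $(\epsilon,\delta)$-DP for the whole query and $(\sigma,0)$-faithful, in which the expected number of dummies at each target $t$ is at most*
$$cN+O\big(\sqrt{(GN+x_t)\ln n}\big).$$
*For $\delta=0$, this is $cn+O(\sqrt{Gn\ln n})=(c+o(1))n$.*

*Sketch of proof.* One coin per record decides whether all of its messages are kept. The scrambler spends a vanishing part of the budget to propose capacities. It accepts them with a probability that decays exponentially in the number of records that do not fit, and broadcasts otherwise. Acceptance can be coupled with the event that the sample fits. See Appendix E. ∎

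**Remark 1.** We make no claim about the running time of this algorithm. The theorem does not cover iterative plans such as $K$-means, where a destination depends on other people's records.

## VII. Evaluation

Our comparisons are analytical and concern leading terms. For small $N$, such as $N=9$ at $\epsilon=1$ and $\delta=10^{-4}$, the lower-order terms matter.

### A. Data-Independent Dummies

The protocols of [4] add to an independent sample a number of dummies with a fixed law. The next bound covers all such schemes.

**Theorem 5.** *Let $\sigma<e^{-\epsilon}$ and $\rho=p/(e^{-\epsilon}-\sigma)$. Suppose that $Y_t$ is distributed as $B_{x_t}+V_t$, where $V_t\ge0$ is an independent integer variable whose law does not depend on the input. Then $(\epsilon,\delta)$-DP requires $\delta>0$ and*
$$\mathbb EV_t\ge\frac{\ln(1/\delta)}{\ln\rho}-O(1).$$
*The coefficient $1/\ln\rho$ is strictly larger than the optimal coefficient $c/\epsilon$, and their ratio tends to infinity as $\sigma\uparrow e^{-\epsilon}$.*

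*Proof.* Let $\Phi(k)=P[V_t\le k]$. Comparing $x_t=0$ with $x_t=1$ gives
$$\Phi(k)\le e^\epsilon\big(\sigma\Phi(k)+p\,\Phi(k-1)\big)+\delta.$$
Hence $\Phi(k)\le\rho\,\Phi(k-1)+\delta/(1-\lambda)$. Since $\Phi(-1)=0$ and $\rho>1$, we get $\Phi(k)=O(\delta\rho^k)$. This rules out $\delta=0$, and summing $1-\Phi(k)$ bounds the mean.

Next, $u=1-\lambda$ lies in $(0,p)$ and satisfies $0<\mathrm{KL}(u)=\epsilon-u\ln\rho<\epsilon$. Thus $c<u$ and $c\ln\rho<u\ln\rho<\epsilon$. Finally, $u\ln\rho=u\ln(pe^\epsilon/u)\to0$ as $\lambda\uparrow1$. ∎

For $\epsilon=1$ and $\sigma=0.2$, we have $c\approx0.143$. Data-independent dummies cost at least about $0.640\ln(1/\delta)$ per target, against $0.143\ln(1/\delta)$ for our scrambler. For $\epsilon=1$ and $\sigma=0.5$, we have $\kappa\approx0.84$, against $p/(\lambda-1)\approx1.39$.

### B. The Guarantees of Ladjel et al.

*Composition.* Take $\epsilon=1$, $\sigma=0.2$, $\delta=\eta=0$ and $G=4$. Giving each cluster the budget $\epsilon/4$, as in [1], requires about $0.481n$ dummies per empty target with any scrambler. Theorem 4 uses about $0.143n$.

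*Pure DP.* Let $r=\sigma/(T-1)$. For a scrambler with $d\le n-1$ dummies, the guarantee stated in [1, Thm. 3] can be written as
$$e^\epsilon=\frac{p+\bar k r^2/p}{r+\bar k r^2/p},$$
where $\bar k$ is the mean of $k$ under the weights $\binom dk\binom{n-1}k(p/r)^k$.

Take $T=20$, $\sigma=0.2$ and $d=n-1$. Since $p>r$, we have $\bar k\ge(n-1)/2$, so the stated $\epsilon$ tends to 0. For large $n$, this scrambler would be $(1,0)$-DP while sending $2n-1$ messages. Theorem 1(a) requires $19cn-O(\ln n)>2.7n$ messages. The stated guarantee is therefore false for these parameters and large $n$.

## VIII. Related Work

*Anonymous communications.* Vuvuzela [7] uses cover traffic to make observable counts differentially private. Das et al. [8] prove trade-offs between anonymity, bandwidth and latency. Our bounds concern a single batch and trade bandwidth against message loss.

*Nonnegative noise.* Case et al. [2] analyze padding distributions, and Xiao et al. [3] determine the optimal one-sided noise for a count. Feldman et al. [9] use data-independent dummies to mask the sizes of sampled batches over many training steps. We optimize a single release over all algorithms, including data-dependent and correlated ones.

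*Sampling as a source of privacy.* The condition $\sigma\ge e^{-\epsilon}$ appears in the analysis of sampling followed by thresholding [10], [11]. Ghazi et al. [5] show that sampling turns one-sided DP into two-sided DP. Their argument already gives $O(1)$ dummies per target when $\lambda>1$, so our contribution in that regime is the optimal constant. Murakami et al. [4], [12] combine sampling with asymmetric geometric dummies and obtain pure DP at $\sigma=e^{-\epsilon/2}$. Our variable $W$ belongs to the same family, but we add it before sampling and couple it with the losses. The shuffler of [4] does not read the values, whereas our scrambler does. Our lower bounds apply to both.

*Proof techniques.* Lemma 2 is a packing argument in the tradition of Hardt and Talwar [13], combined with the loss probability at a second target. The algorithm of Theorem 4 borrows the structure of propose-test-release [14].

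## IX. Conclusion

For fixed $\epsilon$ and $\sigma$ and sufficiently many targets, we have determined the cost of flooding under independent sampling. We obtain the leading constant on both sides of $\sigma=e^{-\epsilon}$ and the order of growth at the threshold. The constant at the threshold remains open, as does the critical cost for $T=o(\sqrt{N\ln N})$. It would also be useful to know the optimum when the coins must stay at the sources, and whether Theorem 4 has an efficient implementation.

## Appendix A. Proof of Lemma 2

Call a target *busy* if it receives at least $k$ messages. Independently of everything else, choose a uniformly random set $I$ of $\ell$ of the $J$ blocks. Let $U$ consist of the targets of these blocks and the empty targets other than $\tau$. Then $|U|=T_0+\ell-1\ge T_0$. Let $E$ be the event that

- $Y_\tau\le K$,
- the targets of all blocks in $I$ are busy, and
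- at most $uT_0+\ell$ targets in $U$ are busy.

Given any outcome with $\pi\ge v$, the second condition holds with probability at least $(v-\ell/J)^\ell$ over $I$. The third follows from $\nu\le u$. Hence
$$P[E]\ge(v-\ell/J)^\ell\,P[\pi\ge v,\ \nu\le u,\ Y_\tau\le K].$$

For an upper bound, condition on $I$, on $\tau$, and on the targets of all blocks outside $I$. This fixes $U$. The targets of the blocks in $I$ form a uniformly random injection $\phi:I\to U$.

Fix a set of $j$ sources containing the blocks in $I$, and redirect all of them to $\tau$. The new input has $x_\tau=j$ and does not depend on $\phi$. Its traffic $Y'$ is therefore independent of $\phi$.

By (1), $P[Y'_\tau\le K]\le F_K(j)+\eta$. Given any $Y'$ that meets the third condition, $\phi$ lands entirely on busy targets with probability at most $\min\{1,(u+\ell/T_0)^\ell\}$. Apply (2) for each value of $\phi$ and average:
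$$P[E]\le e^{\epsilon j}\Big(F_K(j)(u+\ell/T_0)^\ell+\eta+\frac\delta{e^\epsilon-1}\Big).$$
Combining the two bounds proves the lemma. ∎

## Appendix B. Proof of the Lower Bounds in Theorem 1

### A. Preliminaries

For all integers $j,K\ge0$,
$$e^{\epsilon j}F_K(j)=\lambda^j\sum_{i\le K}\binom ji\Big(\frac p\sigma\Big)^i\le\lambda^j\Big(1+\frac{jp}\sigma\Big)^K. \tag{6}$$
If $\lambda<1$, the constant $s$ of Section V-C satisfies $\sigma+pe^{-s}=\sigma/(1-c)=e^{-\epsilon-sc}$. Markov's inequality for $e^{-sB_j}$ gives
$$e^{\epsilon j}F_k(j)\le e^{s(k-cj)}. \tag{7}$$

We use the following consequence of Lemma 2 twice.

**Lemma 4.** *Fix $u\in(0,1)$. Consider the random input with exactly $4\ell$ blocks, each of size $m$, where $1\le\ell\le uT_0$. Suppose that each block's target receives at least $k$ messages with probability $1-o(1)$, uniformly over the blocks. Suppose also that for some $j$ with $m\ell\le j\le n$,*
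$$e^{\epsilon j}\big((8u)^\ell F_K(j)+4^\ell C_0\zeta\big)=o(1). \tag{8}$$
*Then $P[Y_\tau\ge\min\{k,K\}]\ge u/2$ for large $N$.*

*Proof.* Markov's inequality gives $P[\pi<1/2]=o(1)$. Lemma 2 with $J=4\ell$ and $v=1/2$ then gives $P[\nu>u]+P[Y_\tau>K]\ge1-o(1)$. Also $P[\nu>u]\le P[Y_\tau\ge k]/u$. The probability in the statement is thus at least $u/(1+u)-o(1)$. ∎

### B. Below the Threshold

*Leading term.* Let $N'=N-\lceil(\ln N)/\epsilon\rceil$ and $K_0=\lfloor cN'\rfloor$. For any input and target, Lemma 1 with $j=(N'-x_t)_+$ and (7) give
$$P[Y_t\le k]\le e^{\epsilon N'}\big(F_k(N')+C_0\zeta\big)\le e^{s(k-cN')}+C_0/N.$$
Summing over $0\le k<K_0$,
$$\mathbb E\min\{Y_t,K_0\}\ge K_0-O(1)=cN-O(\ln N). \tag{9}$$
Assigning every source to target 1 proves the first lower bound in (a).

*Second term.* Let $T\ge\sqrt{N\ln N}$ and $\epsilon_1=\min\{\epsilon,1\}$. We apply Lemma 4 with
$$m=\lceil\sqrt N\rceil,\qquad \ell=\lfloor\epsilon_1m/5\rfloor,\qquad j=N-m,\qquad u=\tfrac18e^{-18s/\epsilon_1},$$
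$$k=\lfloor cN+\epsilon m/(2s)\rfloor,\qquad K=\lfloor cN+m\rfloor.$$
For large $N$ we have $4m\ell\le N\le n$, $m\ell\le j$, $\ell\ge\epsilon_1m/6$ and $\ell\le uT_0$.

For a block's target, Lemma 1 with $N-m$ redirected sources and (7) give
$$P[Y_t\le k]\le e^{-\epsilon m}\big(e^{s(k-cN)}+C_0\big)=o(1).$$
Since $K-cj\le2m$, (7) bounds the first term of (8) by $e^{2sm}e^{-3sm}$. The second term is at most $C_04^\ell e^{-\epsilon m}$. Both tend to 0.

By Lemma 4 and (9),
$$\mathbb EY_\tau\ge\mathbb E\min\{Y_\tau,K_0\}+\tfrac u2\big(\min\{k,K\}-K_0\big)\ge cN+\Omega(\sqrt N).$$
By (9), each of the $4\ell=O(\sqrt N)$ block targets receives at least $cN-O(\sqrt N)$ dummies in expectation. The expected total is therefore at least
$$(T-1)cN+\Omega(T\sqrt N)-O(N).$$
As $N=o(T\sqrt N)$, the cost is at least $cN+\Omega(\sqrt N)$. ∎

### C. At the Threshold

Let $\lambda=1$ and $T\ge\sqrt{N\ln N}$. We apply Lemma 4 with
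$$m=\lceil\sqrt{N/\ln N}\rceil,\qquad\ell=\lfloor\sqrt{N\ln N}/37\rfloor,\qquad j=m\ell,\qquad u=1/32,$$
$$k=\lceil pm/2\rceil,\qquad K=\lfloor\ell/(2\ln N)\rfloor.$$
For large $N$ we have $4m\ell\le N$ and $T_0\ge T-5\ell\ge32T/37\ge32\ell$.

By (1) and the law of large numbers, each block's target receives at least $k$ messages with probability $1-o(1)$. By (6), the first term of (8) is at most $4^{-\ell}N^{2K}\le(e/4)^\ell$. The second is at most $C_04^\ell e^{-3\epsilon N/4}$. Both tend to 0.

Thus $\mathbb EY_\tau\ge\min\{k,K\}/64=\Omega(\sqrt{N/\ln N})$, which proves (b). ∎

### D. Above the Threshold

Consider an algorithm of cost at most $\kappa$; for any other there is nothing to prove. Fix an integer $R\ge1$ and $\xi\in(0,1)$. For $1\le k\le R$, let $m_k$ attain $H_0(k)=\max_m\lambda^{-m}Q_m(k)$.

Put $K=\lceil2\kappa/\xi\rceil$. Choose $\ell$ so that
$$(1+m_k\ell p/\sigma)^K(1-\xi)^\ell\le\xi^2\quad\text{for all }k\le R,$$
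and put $J=\lceil\ell/\xi\rceil$. These numbers do not depend on $N$ or $T$.

Use the random input that has, for each $k\le R$, its own $J$ blocks of size $m_k$. For large $N$ and $T$, the blocks fit, $T_0\ge T/2$ and $\ell/T_0\le\xi$. Hence $\mathbb EY_\tau\le2\kappa$ and $P[Y_\tau>K]\le\xi$.

Fix $k$, write $m=m_k$, and define $\pi$ and $\nu$ for the corresponding blocks. Let $v\le1$ be a multiple of $\xi$ such that
$$u(v):=\lambda^{-m}(v-2\xi)-\xi\ge0.$$
Lemma 2 with $j=m\ell$, together with (6), gives
$$P[\pi\ge v,\ \nu\le u(v),\ Y_\tau\le K]\le\Big(1+\frac{m\ell p}\sigma\Big)^K\Big(\frac{v-2\xi}{v-\xi}\Big)^\ell+o(1)\le\xi^2+o(1).$$

If $\nu<\lambda^{-m}\pi-4\xi$, then $v=\xi\lfloor\pi/\xi\rfloor$ satisfies $\pi\ge v$ and $u(v)>\nu\ge0$. A union bound over at most $1/\xi$ values of $v$ gives
$$P[\nu<\lambda^{-m}\pi-4\xi]\le2\xi+o(1).$$
By (1), $\mathbb E\pi\ge Q_m(k)-\eta$. Therefore
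$$P[Y_\tau\ge k]=\mathbb E\nu\ge H_0(k)-6\xi-o(1).$$

Summing over $k\le R$ and using $T_0/T\to1$, we get $\liminf D\ge\sum_{k=1}^RH_0(k)-6R\xi$. Letting $\xi\to0$ and then $R\to\infty$ proves (c). ∎

## Appendix C. Proof of Theorem 2

*Privacy.* Let $P_x(k)=H_x(k)-H_x(k+1)$ for $k\ge0$. We claim that
$$\sigma P_x(k)\le P_{x+1}(k)\le\lambda P_x(k). \tag{10}$$
Between neighbors, one count rises by one and another falls by one. So (10) bounds the likelihood ratio by $\lambda/\sigma=e^\epsilon$.

The identity $Q_{m+1}(k+1)=\sigma Q_m(k+1)+pQ_m(k)$ implies
$$H_{x+1}(k+1)\le\sigma H_x(k+1)+pH_x(k).$$
Subtracting this from $H_{x+1}(k)\ge H_x(k)$ gives the left inequality in (10).

The right inequality says that $A(k)=\lambda H_x(k)-H_{x+1}(k)$ is nonincreasing. Since $\lambda H_x=\max\{\lambda Q_x,H_{x+1}\}$, we have $A(k)=0$ for $k>x$. For $0\le k\le x$,
$$A(k)=Q_x(k)\Big(\lambda-\max_{i\ge0}\lambda^{-i}\frac{Q_{x+1+i}(k)}{Q_x(k)}\Big)_+.$$
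Binomial tails are log-concave in $k$. So for $m\ge x$, the ratio
$$\frac{Q_{m+1}(k)}{Q_m(k)}=\sigma+p\,\frac{Q_m(k-1)}{Q_m(k)}$$
is nondecreasing on $0\le k\le x$, and so is any product of such ratios. On this range, $A$ is thus a product of two nonnegative nonincreasing functions. This proves (10).

*Cost.* From $Q_{x+i}(k)=\mathbb E\,Q_i(k-B_x)$ we get $H_x(k)\le\mathbb E\,H_0(k-B_x)$. So $Y_t$ is stochastically dominated by $B_{x_t}$ plus an independent variable with tail $H_0$. That variable has mean $\kappa$, which gives $\mathbb E[Y_t-Z_t]\le\kappa$.

Finally, let $q=p/(\lambda-\sigma)<1$. For $k\ge1$, Markov's inequality gives $Q_m(k)<q^k\,\mathbb Eq^{-B_m}=q^k\lambda^m$. The inequality is strict because $P[B_m=0]>0$. The maximum defining $H_0(k)$ is attained, so $H_0(k)<q^k$ and $\kappa<q/(1-q)=p/(\lambda-1)$. ∎

## Appendix D. Proofs for Section V

### A. Proof of Lemma 3

For $k\ge0$, set $F_k(m)=1$ when $m<0$. Then $F_k(m)$ is the probability that the $(k+1)$-th success occurs after time $m$. As the tail of a negative binomial law, $F_k$ is positive, nonincreasing and log-concave on $\mathbb Z$.

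The identity $e^{-(b-a)i}P[W=i]=P[W=-i]$ shows that $\mathbb Ee^{-(b-a)W}=1$. By convexity,
$$\mathbb Ee^{-\theta W}\le1\qquad\text{for }0\le\theta\le b-a. \tag{11}$$

We must show that $P[K+B_{(x+W')_+}\le k]\le F_k(x)$. This is clear for $k<K$. For $k\ge K$, the left side equals $\mathbb EF_{k-K}(x+W')$.

Let $\theta_0=\ln\big(F_k(x)/F_k(x+1)\big)\ge0$. By log-concavity, for every $i\in\mathbb Z$,
$$F_{k-K}(x+i)\le F_k(x+i)\le e^{-\theta_0i}F_k(x). \tag{12}$$

For $0\le j\le M$, we also have $F_k(x)\ge F_{k-K}(x-j)F_K(j)$. When $j\le x$, this follows by splitting the trials into two groups. When $j>x$, it follows from $F_k(x)\ge F_K(j)$. Log-concavity, $F_K(0)=1$ and (3) give $F_K(j)\ge e^{-(b-a)j}$. Therefore
$$F_{k-K}(x-j)\le e^{(b-a)j}F_k(x). \tag{13}$$

Put $\theta=\min\{\theta_0,b-a\}$. By (12) and (13), $F_{k-K}(x+i)\le e^{-\theta i}F_k(x)$ for all $i\ge-M$. Since $W'\ge W$, (11) gives
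$$\mathbb EF_{k-K}(x+W')\le F_k(x)\,\mathbb Ee^{-\theta W}\le F_k(x).\qquad∎$$

### B. Proof of Theorem 3

Lemma 3 supplies the coupling, so the whole sample is delivered. The expected number of dummies at a target is at most
$$K+p\,\mathbb EW_+\le K+\frac1{e^a-1}\le K+\frac1a.$$

Define $\hat Y_t=K+B_{(x_t+W)_+}$, using the same $W$ and the same sequence of trials as for $Y_t$. Then $\hat Y_t\le Y_t$, with equality unless $W<-M$. This exception has probability at most $e^{-bM}$.

Increasing $x$ by one multiplies each point probability of $x+W$ by a factor in $[e^{-b},e^a]$. Between neighbors, one count rises and one falls. So $\hat Y$ is $(a+b,0)$-DP by post-processing.

If $M\ge n$, then $Y=\hat Y$. In general, only two coordinates change their law between neighbors, and the others are independent of them. On those two coordinates, $Y$ and $\hat Y$ are within total variation distance $2e^{-bM}$. Hence $Y$ is $(\epsilon,2(1+e^\epsilon)e^{-bM})$-DP.

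The variant sends $\hat Y_t$ messages and fills them with as many sampled records as fit. It clips a given target with probability at most $e^{-bM}$, and it never sends more dummies than the original. ∎

## Appendix E. Proof of Theorem 4

Put $a=\sqrt{G\ln n/N}=o(1)$ and $b=\epsilon-a$, and take $M$ and $K$ from (4) and (5). For large $N$, we have $G\le n$ and (3) holds. By log-concavity, $F_K(j)\ge e^{-bj}$ for $0\le j\le M$. At most $Gn\le n^2$ targets are nonempty.

*Algorithm.*

1. Keep each record independently with probability $p$.
2. Independently for each target, draw $X_t=\big(x_t+(8G/a)\ln n+\mathrm{Lap}(2G/a)\big)_+$. Set $L_t=K+\lceil pX_t+\sqrt{2X_t\ln n}\rceil$.
3. Let $\Delta$ be the least number of records whose removal from the full input leaves at most $X_t$ records for every $t$. Set $\alpha=(1-1/n)\,e^{-b\Delta}\,\mathbb I[\Delta\le M]$.
4. Say that the sample *fits* if it has at most $L_t$ records for every $t$, and let $f$ be the probability of this given $X$. If the sample fits, accept with probability $\alpha/f$.
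5. On acceptance, pad the sample to $Y=L$. Otherwise pad it to $Y=(n,\dots,n)$.

*Validity.* We check that $f\ge\alpha$. Fix a set of $\Delta$ records as in step 3. With probability $F_K(\Delta)$, at most $K$ of them are kept. Independently, by Hoeffding's inequality, the other records contribute more than $L_t-K$ to a given nonempty target with probability at most $n^{-4}$. Thus
$$f\ge(1-n^{-2})F_K(\Delta)\ge\alpha.$$
The whole sample is always delivered, and the probability of acceptance given $X$ is exactly $\alpha$.

*Privacy.* The vector $Y$ is a function of the output that equals $X$ on acceptance and $\bot$ otherwise. Consider first the law of this output with the indicator omitted from $\alpha$.

The counts have $\ell_1$-sensitivity at most $2G$, so $X$ is $(a,0)$-DP. For fixed $X$, changing one record changes $\Delta$ by at most 1. Accepted outputs therefore have likelihood ratio at most $e^{a+b}=e^\epsilon$.

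Each nonempty target has $X_t<x_t$ with probability at most $n^{-4}$, so $P[\Delta>0]\le n^{-2}$. On every input it follows that
$$1/n\le P[\bot]\le1/n+n^{-2},$$
with or without the indicator. The likelihood ratio at $\bot$ is at most $1+1/n$, which is at most $e^\epsilon$ for large $n$.

Restoring the indicator changes nothing if $M\ge n$. Otherwise it changes the law by at most $e^{-bM}$ in total variation, and $(1+e^\epsilon)e^{-bM}\le\delta$ by (4). The algorithm is thus $(\epsilon,\delta)$-DP.

*Cost.* We have $\mathbb EX_t\le x_t+O(G\ln n/a)=x_t+O(aN)$ and $nP[\bot]\le2$. By Jensen's inequality and $\ln n\le aN$,
$$\mathbb EY_t-px_t\le K+O(aN)+\sqrt{2\big(x_t+O(aN)\big)\ln n}=cN+O\big(aN+\sqrt{x_t\ln n}\big).$$
Since $aN=\sqrt{GN\ln n}$, this is the claimed bound. ∎
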